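# Uniform-in-time convergence of linear Parareal without dissipation: Time-dependent coarse grids and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parareal, or two-level multigrid-reduction-in-time (MGRIT) with F-relaxation, is known to converge poorly when spatial eigenvalues are imaginary. For time-independent propagators, Southworth, Mitchell, Hessenthaler and Danieli (2020) quantify this: over $N$ coarse steps, the coarse propagator needs accuracy of order $1/N$. This paper determines how far that requirement can be relaxed when the coarse propagator changes from step to step. We treat linear autonomous problems with a unitary fine propagator, and start the iteration from the coarse solution. For contractive coarse steps, root-mean-square accuracy of order $N^{-1/2}$ is necessary, and this is sharp for a single eigenvalue. Without contractivity, fixed accuracy suffices. We construct aperiodic sequences of complex rational coarse propagators for which Parareal converges linearly, uniformly on the infinite time interval, for all skew-Hermitian operators whose norm times the coarse step is at most $\beta$. For the exact fine flow, one shifted solve per coarse step is enough when $\beta\le 1/30$, and the least possible number is $\beta/\pi+O(\log^2\beta)$ as $\beta\to\infty$. With fewer than $\beta/\pi$ solves, the worst-case iteration count is proportional to $N$.

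## 1 Background

Parareal [17] coincides with two-level MGRIT [8] with F-relaxation, and its linear convergence theory is developed in [2, 7, 13, 19, 20]. Let $\lambda$ be an eigenvalue of the fine propagator over one coarse interval, and let $\mu$ be the corresponding coarse eigenvalue. For $|\mu|<1$, the long-time convergence factor is $|\lambda-\mu|/(1-|\mu|)$, the scalar form of the temporal approximation property (TAP) of [19]. It is at least one when $|\lambda|=1$.

Using bounds for $N$ coarse steps, Southworth, Mitchell, Hessenthaler and Danieli [20, Section 3.1] conclude that imaginary spatial eigenvalues require $|\lambda-\mu|\lesssim 1/N$, so that convergence degrades as the time interval grows. They also derive a closed form for the norm of one iteration with time-dependent propagators, and suggest it as a basis for a time-dependent theory.

The difficulty has been traced to phase errors [18], and for Hamiltonian problems it limits the usable time window [10]. Remedies include recycling fine solves [12], projecting the iterates [5], and fitting the coarse operator to the fine one [6]. Recently, convergence factors proportional to the coarse step were obtained for nonlinear Schrödinger equations [16]. Closest to this paper are the $\theta$-parareal schemes of Ariel, Nguyen and Tsai [1], which multiply the coarse propagator by complex or matrix weights that may depend on the step. Those weights damp the coarse step or bring it closer to the fine one. Here the errors of the individual steps stay large, and cancel in every iteration. We know of no earlier example in which a fixed number of solves per coarse step gives linear convergence, uniformly in time, on an interval of undamped frequencies.

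Section 2 gives a necessary and sufficient condition for such convergence at one eigenvalue, followed by lower bounds for contractive and for low-degree coarse propagators. Section 3 constructs coarse propagators that converge uniformly in time and match the degree bound to leading order. For these, the single-iteration norm of [20] can grow like $N$, so that norm does not characterize convergence in the time-dependent setting. Three longer proofs are in the appendix.

## 2 Two-level convergence without dissipation

### 2.1 A linear algebra framework

Consider $\mathbf u'=L\mathbf u$ with fine step $\delta t$ and coarsening factor $k$, and put $Z=k\,\delta t\,L$. Write the fine propagator over one coarse interval as $\Phi^k=f(Z)$. For example, $f(z)=e^z$ gives the exact flow.

On the $j$th coarse interval we use $\Psi_j=\psi_j(Z)$, where $\psi_j$ is a complex rational function with no pole on the spectrum of $Z$. Its *degree* is the larger of the degrees of its numerator and denominator. A propagator of degree $s$ costs $s$ shifted solves, with a product by $Z$ replacing a solve for each pole at infinity. We call the problem *conservative* if $Z$ is skew-Hermitian and $\Phi^k$ is unitary.

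On the C-points $0,\dots,N$, define as in [20]

$$
A_\Delta=\begin{bmatrix}I\\-\Phi^k&I\\&\ddots&\ddots\\&&-\Phi^k&I\end{bmatrix},\qquad
B_\Delta=\begin{bmatrix}I\\-\Psi_1&I\\&\ddots&\ddots\\&&-\Psi_N&I\end{bmatrix},\qquad
\mathcal E=I-B_\Delta^{-1}A_\Delta .
$$

With $\mathbf g=(\mathbf u_0,0,\dots,0)$, the fine solution is $\mathbf u_n=\Phi^{kn}\mathbf u_0$, and the Parareal iterates are

$$
\mathbf U^0=B_\Delta^{-1}\mathbf g,\qquad \mathbf U^{p+1}=\mathcal E\mathbf U^p+B_\Delta^{-1}\mathbf g .
$$

The block $\mathbf U_n^p$ does not depend on $N\ge n$. We say that Parareal *converges uniformly in time with factor* $\rho<1$ if there is a constant $C$ such that

$$
\|\mathbf U_n^p-\mathbf u_n\|\le C\rho^p\|\mathbf u_n\|\qquad\text{for all }n,p\ge0\text{ and all }\mathbf u_0. \tag{1}
$$

For conservative problems, the *iteration count* $K_N$ is the least $K\ge0$ such that $\|\mathbf U_n^p-\mathbf u_n\|\le\frac12\|\mathbf u_0\|$ for all $n\le N$, all $\mathbf u_0$, and **all** $p\ge K$. Finite termination gives $K_N\le N$, while (1) gives $K_N=O(1)$.

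### 2.2 A closed form for the iterates

Generating functions are a standard tool for Parareal [11]. We use the following exact version. For $0\le l\le n$, let

$$
P_{n,l}(w)=\prod_{j=l+1}^n\big((1-w)\Psi_j+w\Phi^k\big).
$$

**Lemma 1.** *The iterate $\mathbf U_n^p$ is the sum of the coefficients of $w^0,\dots,w^p$ in $P_{n,0}(w)\mathbf u_0$. Consequently, for $R>1$,*

$$
\|\mathbf U_n^p-\mathbf u_n\|\le\frac{R^{-p}}{R-1}\max_{|w|=R}\|P_{n,0}(w)\mathbf u_0\|. \tag{2}
$$

*Proof.* The matrix $B(w)=(1-w)B_\Delta+wA_\Delta=B_\Delta(I-w\mathcal E)$ is block bidiagonal, and block $(n,l)$ of its inverse is $P_{n,l}(w)$. Since $\mathcal E$ is nilpotent,

$$
B(w)^{-1}=\sum_{m\ge0}w^m\mathcal E^mB_\Delta^{-1}. \tag{3}
$$

The first claim follows from $\mathbf U^p=\sum_{m\le p}\mathcal E^mB_\Delta^{-1}\mathbf g$. All the coefficients sum to $\mathbf u_n$, so Cauchy's estimate gives (2). ∎

Now restrict a conservative problem to an eigenvector of $Z$. Let $\lambda$ and $\mu_j$ be the eigenvalues of $\Phi^k$ and $\Psi_j$, so $|\lambda|=1$. Define the relative errors

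$$
d_j=\frac{\lambda-\mu_j}{\lambda},\qquad t_j=\frac{\lambda-\mu_j}{\mu_j},
$$

with $t_j=\infty$ if $\mu_j=0$. For $v_{n,p}=U_n^p/u_n$, Lemma 1 reads

$$
\sum_{p\ge0}v_{n,p}w^p=\frac{Q_n(w)}{1-w},\qquad
Q_n(w)=\prod_{j=1}^n\big(1+(w-1)d_j\big)=\prod_{j=1}^n\frac{1+wt_j}{1+t_j}. \tag{4}
$$

A factor with $t_j=\infty$ equals $w$. The zeros of $Q_n$ are the points $-1/t_j$, and $Q_n(1)=1$.

### 2.3 Convergence and the temporal cancellation property

**Definition 1 (Temporal cancellation property).** The sequence $(\mu_j)$ satisfies the temporal cancellation property (TCP) with respect to $\lambda$, with constant $\rho\in(0,1)$, if there are $J$ and $C$ such that $t_j$ is finite for $j\ge J$ and

$$
\Big|\sum_{j=J}^n t_j^m\Big|\le C\rho^m\qquad\text{for all }m\ge1,\ n\ge J .
$$

**Theorem 1 (Necessary and sufficient conditions).** *Consider a scalar problem with $|\lambda|=1$, and let $0<\rho<\rho'<1$. The TCP with constant $\rho$ implies (1) with factor $\rho'$. Conversely, (1) with factor $\rho$ implies the TCP with constant $\rho'$.*

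*Proof.* Assume the TCP. Then $|t_j|^m\le2C\rho^m$ for all $m$ and $j\ge J$, so $|t_j|\le\rho$. For $|w|\le1/\rho'$, expanding the logarithm gives

$$
\Big|\sum_{j=J}^n\log(1+wt_j)\Big|\le C\sum_{m\ge1}\frac{(\rho/\rho')^m}{m}.
$$

Thus the $Q_n$ are uniformly bounded on this disc, and (2) applies.

Assume (1). By (4), $Q_n(w)=1+(1-w)\sum_p(v_{n,p}-1)w^p$, so the $Q_n$ are locally uniformly bounded in $|w|<1/\rho$. Fix $R\in(1/\rho',1/\rho)$. By Montel's theorem a subsequence converges, and its limit equals one at $w=1$. By Hurwitz's theorem, the number of zeros of $Q_n$ in $|w|\le R$ is bounded along that subsequence. This number is nondecreasing in $n$, so there is a $J$ with $|t_j|<1/R$ for all $j\ge J$.

The polynomials $Q_n/Q_{J-1}$ have no zeros in $|w|\le R$. They are uniformly bounded there, by the maximum principle on a slightly larger circle that avoids the zeros of $Q_{J-1}$. Their logarithms, normalized to vanish at $w=1$, therefore have real parts bounded above. By the Borel–Carathéodory inequality, these logarithms and their derivatives are locally uniformly bounded in $|w|<R$. The derivatives are

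$$
\sum_{m\ge1}(-w)^{m-1}\sum_{j=J}^nt_j^m ,
$$

and Cauchy's estimate on $|w|=1/\rho'$ gives the TCP. ∎

The TAP compares the error of one step with its damping. The TCP requires no damping, and asks instead that all powers of the errors cancel over time. For example, $t_j=\rho e^{2\pi\mathrm ij\sqrt2}$ has power sums of size $O(m\rho^m)$. A periodic choice cannot achieve this.

**Corollary 1.** *If $|\lambda|=1$, the $\mu_j$ take finitely many values, and (1) holds, then $\mu_j=\lambda$ for all but finitely many $j$.*

*Proof.* Choose a polynomial $q$ with $q(0)=0$ that equals one at each nonzero value of $t_j$, $j\ge J$. By the TCP, the sums $\sum_{j=J}^nq(t_j)$ are bounded. ∎

### 2.4 Lower bounds, and why contractive coarse grids fail

A small iteration count on a finite interval already forces a form of cancellation.

**Lemma 2.** *Let $1<R\le2$, and let $q$ be a polynomial with $q(0)=0$. There is a constant $C=C(R,q)$ such that every scalar problem with $|\lambda|=1$ satisfies*

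$$
\#\{j\le N:|t_j|>R\}+\Big|\sum_{j\le N,\ |t_j|\le R}q(t_j)\Big|\le C(K_N+1).
$$

*Proof.* See the appendix. ∎

**Theorem 2 (Required accuracy).** *There are absolute constants $c,C>0$ such that the following hold for scalar problems with $|\lambda|=1$.*

1. *If $\mu_j=\mu$ for all $j$ and $d=\min\{1,|\lambda-\mu|\}$, then $cNd\le K_N+1\le C(1+Nd)$.*
2. *If $|\mu_j|\le1$ for all $j$, then $K_N+1\ge c\sum_{j\le N}|\lambda-\mu_j|^2$.*
3. *For every $d\in[0,2]$ there is a sequence with $|\mu_j|=1$, $|\lambda-\mu_j|=d$ and $K_N\le C(1+Nd^2)$.*

Part 1 is the $1/N$ requirement of [20], expressed as an iteration count and included for comparison. Parts 2 and 3 show that contractive time-dependent steps improve it to $N^{-1/2}$ and no further.

*Proof.* For part 1, apply Lemma 2 with $R=2$ and $q(t)=t$, noting that $|t_j|\ge d/2$. The upper bound follows from $K_N\le N$ and from (2), because $|Q_n(w)|\le e^{3N|\lambda-\mu|}$ on $|w|=2$.

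For part 2, let $X=\{t:|t|\le3/2,\ |1+t|\ge1\}$. This compact set has connected complement and omits $-1$. By Runge's theorem, there is a polynomial $q_0$ with $|q_0(t)-1/(1+t)|\le1/25$ on $X$. Put $q(t)=t-t^2q_0(t)$.

Suppose $|t_j|\le3/2$. Then $t_j\in X$, because $1+t_j=\lambda/\mu_j$. Since $d_j=t_j/(1+t_j)$,

$$
|q(t_j)-d_j|\le|t_j|^2/25\le|d_j|^2/4 .
$$

Also, $|1-d_j|\le1$ gives $\operatorname{Re}d_j\ge|d_j|^2/2$. Hence $\operatorname{Re}q(t_j)\ge|d_j|^2/4$. Each remaining index has $|d_j|^2\le4$, so Lemma 2 with $R=3/2$ proves the claim.

For part 3, take $\mu_j=\lambda e^{(-1)^j\mathrm i\alpha}$ with $|1-e^{\mathrm i\alpha}|=d$. Then $d_1+d_2=d_1d_2=d^2$, so two consecutive factors in (4) multiply to $1+w(w-1)d^2$. Thus $|Q_n(w)|\le7e^{3Nd^2}$ on $|w|=2$, and (2) applies. ∎

The next bound assumes nothing about the coarse propagators except their degree. They may be unstable or inconsistent, and may depend on $N$ and $Z$.

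**Theorem 3 (Required degree).** *Consider a conservative problem in which $Z$ has eigenvalues $\mathrm iy_0,\dots,\mathrm iy_M$, with $y_0<\dots<y_M$. Suppose that $f(\mathrm iy_l)=e^{\mathrm i\vartheta_l}$, where $0\le\vartheta_l-\vartheta_{l-1}\le\eta<\pi$, and that*

$$
2\pi s<\frac{\pi-\eta}{\pi+\eta}\,(\vartheta_M-\vartheta_0). \tag{5}
$$

*Then there is $c>0$ such that $K_N+1\ge cN$ for all $N$ and all $\psi_1,\dots,\psi_N$ of degree at most $s$.*

*Proof.* See the appendix. ∎

## 3 Coarse grids that attain cancellation

### 3.1 One additional pole

The scalar example after Theorem 1 uses the value of $\lambda$. For a system, a few scalar coefficients per step must cancel every power of the error at every eigenvalue. One moving pole turns out to be enough.

Let $\Omega$ be the interior of the ellipse $b(\theta)=\cos\theta+\mathrm i\ell\sin\theta$, where $\ell\ge1$. Write $\langle\cdot\rangle$ for the mean over $x=(\theta,\sigma)\in\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Cauchy's formula expresses a holomorphic function as an average of simple poles. The next lemma does this for all powers of the function with a single average. In the language of uniform algebras [9], it produces a representing measure at every $z$ simultaneously.

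**Lemma 3.** *Let $h$ be holomorphic near $\overline\Omega$, with $|h|\le H$ on $\overline\Omega$, and let $\kappa>3\ell H$. There is a smooth function $c:\mathbb T^2\to\mathbb C$ with $|c|=\kappa$ such that*

$$
\Big\langle\Big(\frac{c(\theta,\sigma)}{b(\theta)-z}\Big)^m\Big\rangle=h(z)^m\qquad\text{for all }z\in\Omega,\ m\ge0. \tag{6}
$$

*Proof.* Set $g_1=h$ and

$$
g_m(z)=(m-1)\int_0^z(z-\zeta)^{m-2}h(\zeta)^m\,d\zeta,\qquad m\ge2 .
$$

Then $g_m^{(m-1)}=(m-1)!\,h^m$, and $|g_m|\le\ell^{m-1}H^m$ on $\overline\Omega$. Define

$$
a_m(\theta)=\frac{g_m(b(\theta))\,b'(\theta)}{\mathrm i\,\kappa^m},\qquad
W(\theta,\phi)=1+2\operatorname{Re}\sum_{m\ge1}a_m(\theta)e^{-\mathrm im\phi}.
$$

Since $|b'|\le\ell$, we have $|a_m|\le(\ell H/\kappa)^m$ with $\ell H/\kappa<1/3$. Hence $W>0$. The function $h$ is holomorphic on a slightly larger ellipse, so the bound $|a_m|\le3^{-m}$ persists for $\theta$ in a thin complex strip independent of $m$. Therefore $W$ is smooth.

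For each $\theta$, the map $\phi\mapsto\sigma=\int_0^\phi W(\theta,\phi')\,d\phi'$ is a diffeomorphism of $\mathbb R/2\pi\mathbb Z$. Let $\phi(\theta,\sigma)$ be its inverse, which is smooth in both variables, and put $c=\kappa e^{\mathrm i\phi(\theta,\sigma)}$. For $m\ge1$, the left side of (6) equals

$$
\frac1{4\pi^2}\iint\frac{\kappa^me^{\mathrm im\phi}\,W(\theta,\phi)}{(b(\theta)-z)^m}\,d\phi\,d\theta
=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{g_m(b)}{(b-z)^m}\,db
=\frac{g_m^{(m-1)}(z)}{(m-1)!}=h(z)^m .
$$

The case $m=0$ is immediate. ∎

The TCP needs bounded sums, which random sampling of this average would not give. We use a Diophantine rotation and the classical small-divisor estimate.

**Lemma 4.** *Let $x_j=(\theta_j,\sigma_j)=2\pi j\,(2^{1/3},2^{2/3})$. There is an absolute constant $C$ such that, for all $F\in C^5(\mathbb T^2)$ with $\langle F\rangle=0$ and all $l\le n$,*

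$$
\Big|\sum_{j=l+1}^nF(x_j)\Big|\le C\|F\|_{C^5}.
$$

*Proof.* For $\mathbf m\in\mathbb Z^2\setminus\{0\}$, let $m_0$ be the integer nearest to $m_12^{1/3}+m_22^{2/3}$. Their difference is a nonzero algebraic integer whose two other conjugates are $O(|\mathbf m|)$. The product of the three conjugates is a nonzero integer, so the difference has modulus at least a constant times $|\mathbf m|^{-2}$. Summing a geometric series gives $\big|\sum_{j=l+1}^ne^{\mathrm i\mathbf m\cdot x_j}\big|\le C|\mathbf m|^2$. Finally, $|\widehat F(\mathbf m)|\le C\|F\|_{C^5}|\mathbf m|^{-5}$, and $\sum_{\mathbf m\ne0}|\mathbf m|^{-3}$ converges. ∎

**Theorem 4 (Uniform-in-time convergence).** *Suppose $f=\psi_0+\gamma h$, where $\psi_0$ and $\gamma$ are rational without poles on $\overline\Omega$, and $h,H,\kappa,c$ are as in Lemma 3. Put $b_j=b(\theta_j)$, $c_j=c(x_j)$, and*

$$
\psi_j(z)=\psi_0(z)+\gamma(z)\frac{c_j}{b_j-z},\qquad j\ge1. \tag{7}
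$$

*Let $S\subset\Omega$ be compact, with $f\neq0$ on $S$ and*

$$
\varepsilon:=\max_{z\in S}\frac{|\gamma(z)|}{|f(z)|}\Big(\frac{\kappa}{\operatorname{dist}(z,\partial\Omega)}+H\Big)<\frac12 .
$$

*For every $\rho$ with $\varepsilon/(1-\varepsilon)<\rho<1$, there is a constant $C$ such that (1) holds for all matrices $Z$, of any size, with numerical range in $S$. If also $\|\Phi^k\|\le1$, then*

$$
\|\mathcal E^p\|\le CN\rho^p\qquad\text{for all }N,p\ge1. \tag{8}
$$

*Proof.* Define

$$
d(z;x)=\frac{\gamma(z)}{f(z)}\Big(h(z)-\frac{c(x)}{b(\theta)-z}\Big).
$$

Then $\psi_j(z)=f(z)(1-d(z;x_j))$, and $|d|\le\varepsilon$ for $z\in S$. By (6) and the binomial theorem, $\langle d(z;\cdot)^m\rangle=0$ for every $m\ge1$.

For $|w|\le1/\rho$ we have $|(w-1)d|\le(1+1/\rho)\varepsilon<1$. The power series of the logarithm then shows that

$$
F(x)=\log\big(1+(w-1)d(z;x)\big)
$$

has mean zero. By compactness, its $C^5$ norm is bounded uniformly for $z\in S$ and $|w|\le1/\rho$. Lemma 4 gives a constant $C_0$, independent of $l,n,z,w$, with

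$$
\Big|\sum_{j=l+1}^n\log\big(1+(w-1)d(z;x_j)\big)\Big|\le C_0. \tag{9}
$$

Thus $P_{n,l}(w)=q(Z)\Phi^{k(n-l)}$, where $q(z)=\prod_{j=l+1}^n(1+(w-1)d(z;x_j))$ is holomorphic near $S$ and bounded by $e^{C_0}$ on $S$. The Crouzeix–Palencia theorem [4] states that $\|q(Z)\|$ is at most $1+\sqrt2$ times the maximum of $|q|$ on the numerical range of $Z$. (For normal $Z$, the spectral theorem suffices.) Hence $\|q(Z)\|\le3e^{C_0}$, and (2) with $R=1/\rho$ proves (1).

If $\|\Phi^k\|\le1$, the same bounds give $\|B(w)^{-1}\|\le3e^{C_0}(N+1)$ and $\|B_\Delta-A_\Delta\|\le3\varepsilon$. By (3), $\mathcal E^p$ is the coefficient of $w^{p-1}$ in $B(w)^{-1}(B_\Delta-A_\Delta)$. Cauchy's estimate proves (8). ∎

The scalars $b_j$ and $c_j$ depend on neither $Z$ nor $N$. By (8), an arbitrary initial guess costs only $O(\log N)$ additional iterations. With a general right-hand side $\mathbf g$, the same proof bounds the error at time $n$ by $C\rho^p\sum_{l\le n}\|\Phi^{k(n-l)}\mathbf g_l\|$.

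### 3.2 How many solves are needed

**Corollary 2 (One or two solves).**

1. *Let $f$ be holomorphic near the closed unit disc, with $f(0)=1$ and $|f-1|\le2$ on that disc. There are coarse propagators of degree one,*
$$
\Psi_j=I+c_jZ(b_jI-Z)^{-1},\qquad|b_j|=1,\quad|c_j|=7,
$$
*for which (1) holds with $\rho=1/2$, uniformly over all matrices with $\|Z\|\le1/30$.*
2. *For $f(z)=e^z$, there are coarse propagators of degree at most two, each satisfying $\psi_j(z)=1+z+O(z^2)$, for which (1) holds with $\rho=1/2$, uniformly over all skew-Hermitian matrices with $\|Z\|\le1/2$.*

*Proof.* Take $\ell=1$. It suffices to check that $\varepsilon<1/3$ in Theorem 4.

For part 1, let $\psi_0=1$, $\gamma=z$ and $h=(f-1)/z$. The maximum principle allows $H=2$, and we take $\kappa=7$. On $|z|\le1/30$ we have $|f|\ge14/15$, so

$$
\varepsilon\le\frac1{28}\Big(\frac{210}{29}+2\Big)=\frac{67}{203}<\frac13 .
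$$

For part 2, let

$$
\psi_0=\frac{1+z/2}{1-z/2},\qquad\gamma=\frac{z^2}{1-z/2},\qquad h=-\sum_{n\ge3}\frac{n-2}{2\,n!}z^{n-2}.
$$

Here $H=(3-e)/2<0.15$, and we take $\kappa=1/2$. On $\mathrm i[-\frac12,\frac12]$, this gives $\varepsilon\le\frac14(1+0.15)<\frac13$. ∎

Part 1 covers the exact flow. It also covers the implicit midpoint rule with any coarsening factor, because $f(z)=\big(\frac{2k+z}{2k-z}\big)^k$ has nonnegative Taylor coefficients and $f(1)\le3$.

For large coarse steps we need a rational approximation with about one pole per oscillation.

**Lemma 5.** *For $\ell\ge2$ and $0<H\le1/2$, there is a rational function $\psi_0$ of degree at most $\ell/\pi+C\log^2(\ell/H)$ such that $|e^z-\psi_0(z)|\le H$ whenever $|\operatorname{Re}z|\le1$ and $|\operatorname{Im}z|\le\ell$. The constant $C$ is absolute.*

*Proof.* See the appendix. ∎

**Theorem 5 (Tight bounds on the degree).** *Let $f(z)=e^z$ and $\beta\ge2$.*

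1. *For every $\rho\in(0,1/2]$, there are coarse propagators of degree at most*
$$
\frac\beta\pi+C_1\log^2\frac\beta\rho
$$
*for which (1) holds with factor $\rho$, uniformly over all skew-Hermitian $Z$ with $\|Z\|\le\beta$. The constant $C_1$ is absolute, while the constant in (1) depends on $\beta$ and $\rho$.*
2. *If $s<\beta/\pi$, there are a skew-Hermitian $Z$ with $\|Z\|=\beta$ and a constant $c>0$ such that $K_N+1\ge cN$ for all $N$ and all coarse propagators of degree at most $s$.*

*Proof.* For part 1, put $\ell=\beta+1$ and $H=\rho/(15\ell^2)$, and take $\psi_0$ from Lemma 5. Apply Theorem 4 with $\gamma=1$, $h=e^z-\psi_0$, $\kappa=4\ell H$ and $S=\mathrm i[-\beta,\beta]$. The convex set $\Omega$ contains the open unit disc, and $S\subset(1-1/\ell)\overline\Omega$. Hence $\operatorname{dist}(S,\partial\Omega)\ge1/\ell$. It follows that $\varepsilon\le5\ell^2H=\rho/3$, so $\varepsilon/(1-\varepsilon)<\rho$. Formula (7) raises the degree by at most one.

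For part 2, apply Theorem 3 to a diagonal matrix with $\vartheta_l=y_l=-\beta+2\beta l/M$. Condition (5) holds for large $M$. ∎

The constant $1/\pi$ also arises for a single approximation. Jawecki and Singh [14] show that a unitary rational function of degree $s$ can approximate $e^{\mathrm iy}$ on $[-\beta,\beta]$ with error below two exactly when $\beta<(s+1)\pi$. So, to leading order, uniform-in-time convergence needs no more solves per step than any nontrivial unitary approximation of one step.

**Remark 1 (Single-iteration norms).** Consider Corollary 2, part 1, for a scalar conservative problem with $0<|z|\le1/30$. Then $|\lambda-\mu_j|\ge|z|\big(\frac7{1+|z|}-2\big)\ge4|z|$. By Theorem 2, any one of the $\mu_j$, used at every step, would need order $N$ iterations.

The entries of $\mathcal E$ below the diagonal are $P_{n,l+1}(0)(\lambda-\mu_{l+1})$. By (9), they have modulus at least $4|z|e^{-C_0}$. The submatrix with $n\ge\lceil N/2\rceil>l$ has rank one, so its norm equals its Frobenius norm. Therefore

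$$
\|\mathcal E\|\ge2e^{-C_0}|z|\,N,\qquad\text{while}\qquad\|\mathcal E^p\|\le CN2^{-p}\quad\text{and}\quad K_N=O(1).
$$

The closed form in [20, Section 2.2] computes $\|\mathcal E\|$. With time-dependent coarse propagators, even boundedness of that norm is unnecessary for a bounded iteration count.

**Remark 2 (Why the construction has this form).** Corollary 1 explains why (7) is aperiodic. Theorem 2 explains why some steps must amplify, although all their products stay bounded by (9).

Complex coefficients are also needed, in the following sense. Let $f=e^z$, and suppose the $\psi_j$ have real coefficients and bounded degree, and are uniformly bounded on a disc $D$ centered at zero. Then (1) cannot hold at every point of an imaginary interval in $D$. If it did, the TCP would bound the partial sums of $d_j^2=\sum_{m\ge2}(-1)^m(m-1)t_j^m$ at each such point. By Vitali's theorem, $N^{-1}\sum_{j\le N}d_j(z)^2\to0$ locally uniformly in $D$. The terms are nonnegative for real $z$, so a subsequence of the $d_j$ tends to zero in $L^2$ on a real interval. By Montel's theorem, $e^z$ would be a locally uniform limit of rational functions of bounded degree, and hence rational.

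### 3.3 Test case: The wave equation

Consider the test problem of [20, Section 3.2], the wave equation $u_{tt}=c^2\Delta u$ on a square with Dirichlet conditions. Let $A$ be the five-point discretization of $-c^2\Delta$, with $n_x^2$ interior points and spacing $\delta x$. The operator

$$
L=\begin{bmatrix}0&I\\-A&0\end{bmatrix}
$$

is skew-Hermitian for the energy norm $(u^*Au+v^*v)^{1/2}$. In that norm,

$$
\|Z\|\le\beta:=2\sqrt2\,c\,k\,\delta t/\delta x .
$$

A solve with $bI-Z$ reduces to one solve with $b^2I+(k\,\delta t)^2A$.

For fixed $\beta$ and the exact fine flow, Corollary 2 and Theorem 5 give linear convergence in the energy norm, with constants independent of the mesh and the final time. Conversely, the spectrum of $Z$ contains the points $\pm\mathrm i\beta\sin\frac{m\pi}{2(n_x+1)}$ for $1\le m\le n_x$. These fill $\mathrm i[-\beta,\beta]$ as the mesh is refined. If $s<\beta/\pi$, Theorem 3 therefore forces order $N$ iterations on every sufficiently fine mesh.

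One coarse step spans about $\beta/(2\pi)$ periods of the fastest mode. For large coarse steps, the threshold is thus two solves per shortest period.

## 4 Conclusion

For conservative linear problems, the $1/N$ accuracy requirement of [20] comes from repeating the same coarse propagator. Contractive time-dependent propagators can relax it only to $N^{-1/2}$. Aperiodic complex propagators remove the dependence on $N$, and for the exact fine flow the least degree that achieves this is $\beta/\pi+O(\log^2\beta)$.

The results concern two levels, F-relaxation and exact arithmetic. They do not cover FCF-relaxation or nonlinear problems, and no claim is made about wall-clock speedup. The step limits in Corollary 2 have not been optimized, and the true order of the logarithmic term in Theorem 5 remains open.

## 5 Appendix: Proofs

*Proof of Lemma 2.* Write $K=K_N$, $v_p=v_{N,p}$, and

$$
G(w)=\sum_{p\ge0}v_pw^p=\frac{Q_N(w)}{1-w},\qquad\mathcal M(r)=\max_{|w|=r}|G(w)|.
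$$

Cauchy's estimate gives $|v_p|\le4^p\mathcal M(1/4)$. For $p\ge K$ we have $|v_p-1|\le1/2$, so $|v_p|\le3|v_K|$. Thus $|v_p|\le3\cdot4^K\mathcal M(1/4)$ for every $p$, and for $r<1$,

$$
\log\mathcal M(r)-\log\mathcal M(1/4)\le\Lambda(r):=\log\frac{3\cdot4^K}{1-r}. \tag{10}
$$

Put $r=1/R\in[1/2,1)$ and $D(\theta)=\log\mathcal M(r)-\log|G(re^{\mathrm i\theta})|\ge0$. Choose $w_0$ with $|w_0|=1/4$ and $|G(w_0)|=\mathcal M(1/4)$. The Poisson kernel of the disc $|w|<r$ at $w_0$ is at least $(r-\frac14)/(r+\frac14)\ge\frac13$. Since $\log|G|$ is subharmonic, (10) gives

$$
\frac1{2\pi}\int_0^{2\pi}D(\theta)\,d\theta\le3\Lambda(r). \tag{11}
$$

Let $n(r)$ be the number of zeros of $G$ in $|w|\le r$, which equals $\#\{j\le N:|t_j|\ge R\}$. Put $r'=(1+r)/2$. Jensen's formula, (10) and (11) give

$$
n(r)\log\frac{r'}r\le\log\mathcal M(r')-\log\mathcal M(r)+3\Lambda(r)\le4\Lambda(r').
$$

Hence $n(r)\le C(R)(K+1)$, which bounds the first term in the lemma.

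For $m\ge1$, the $m$th Fourier coefficient of $\log|1+\xi e^{\mathrm i\theta}|$ equals $(-1)^{m-1}\xi^m/(2m)$ if $|\xi|\le1$, and has modulus at most $1/(2m)$ otherwise. By (11), the $m$th Fourier coefficient of $\log|G(re^{\mathrm i\theta})|$ has modulus at most $3\Lambda(r)$. The factorization (4) therefore yields

$$
r^m\Big|\sum_{j\le N,\ |t_j|\le R}t_j^m\Big|\le6m\Lambda(r)+n(r)+1,
$$

where the final term accounts for the factor $1/(1-w)$. Summing over the monomials of $q$ completes the proof. ∎

*Proof of Theorem 3.* Suppose there is a sequence of choices of $N$ and $\psi_1,\dots,\psi_N$ along which $(K_N+1)/N\to0$. To step $j$ associate the vector $\boldsymbol\tau=(\tau_0,\dots,\tau_M)$, where $\tau_l$ is the value of $t_j$ at the eigenvalue $\mathrm iy_l$. The empirical distributions of these $N$ vectors are probability measures on the compact space $(\mathbb C\cup\{\infty\})^{M+1}$. Let $\nu$ be a weak limit of a subsequence.

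The scalar iteration count at each eigenvalue is at most $K_N$. Lemma 2, applied for every $R\in(1,2]$, shows that $\nu$ is supported in the closed unit polydisc. Now test against $\tau_l^m$ times a continuous cutoff that equals one on $|\tau_l|\le3/2$ and zero on $|\tau_l|\ge2$. Lemma 2 gives

$$
\int\tau_l^m\,d\nu=0\qquad(m\ge1,\ 0\le l\le M).
$$

In particular, $\int\big(\frac{1-\tau_l}2\big)^md\nu=2^{-m}$. Letting $m\to\infty$ shows that $\nu\{\tau_l=-1\}=0$. Thus $\alpha_l=\operatorname{Arg}(1+\tau_l)\in(-\pi/2,\pi/2)$ is defined almost everywhere. The power series of the logarithm gives $\int\operatorname{Arg}(1+r\tau_l)\,d\nu=0$ for $r<1$. By dominated convergence,

$$
\int\alpha_l\,d\nu=0. \tag{12}
$$

Let $\angle(\zeta,\zeta')\in[0,\pi]$ denote the angle between two nonzero complex numbers. On the open set where no $\tau_l$ equals $-1$ or $\infty$, define the continuous function

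$$
V(\boldsymbol\tau)=\sum_{l=1}^M\angle\Big(\frac{e^{\mathrm i\vartheta_{l-1}}}{1+\tau_{l-1}},\frac{e^{\mathrm i\vartheta_l}}{1+\tau_l}\Big).
$$

If the vector of step $j$ lies in this set, its value of $V$ is $\sum_l\angle(\psi_j(\mathrm iy_{l-1}),\psi_j(\mathrm iy_l))$. The function $\psi_j$ is a constant times at most $2s$ factors $(z-\zeta)^{\pm1}$. Angles are subadditive under products, and each factor contributes the angle that the segment $\mathrm i[y_0,y_M]$ subtends at $\zeta$, which is at most $\pi$. Hence the open set $\{V>2\pi s\}$ has zero mass under every empirical distribution. It follows that $V\le2\pi s$ almost everywhere for $\nu$.

On the other hand, the $l$th term of $V$ is almost everywhere $\operatorname{dist}(\xi_l,2\pi\mathbb Z)$, where

$$
\xi_l=\vartheta_l-\vartheta_{l-1}-\alpha_l+\alpha_{l-1}\in[-\pi,\pi+\eta].
$$

On this interval, $\operatorname{dist}(\xi,2\pi\mathbb Z)\ge\frac{\pi-\eta}{\pi+\eta}\,\xi$. Summing over $l$, integrating, and using (12), we obtain

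$$
2\pi s\ge\int V\,d\nu\ge\frac{\pi-\eta}{\pi+\eta}(\vartheta_M-\vartheta_0).
$$

This contradicts (5). ∎

*Proof of Lemma 5.* We approximate the exponential by a shifted Fermi function and group its distant poles dyadically. The grouping is the idea of Lin, Lu, Car and E [15].

Let $a=\log(40/H)>4$ and $F(z)=e^z/(1+e^{z-a})$. On the rectangle in the lemma, $|e^z-F(z)|\le2e^{2-a}\le H/2$. The partial fraction expansion of the hyperbolic tangent gives

$$
e^{-a}F(z)=\frac12+\sum_{j\ge0}\Big(\frac1{z-\zeta_j}+\frac1{z-\overline{\zeta_j}}\Big),\qquad
\zeta_j=a+\mathrm i\omega_j,\quad\omega_j=(2j+1)\pi .
$$

Put $X=\ell+a+1$, so that $|z-a|\le X$ on the rectangle, and put $m=\lceil\log_2(8Xe^a/H)\rceil$. Then $m=O(\log(\ell/H))$. We split the series into three parts.

*Near poles.* Keep the constant and all terms with $\omega_j<\ell+4$. They contain at most $\ell/\pi+3$ poles.

*Intermediate poles.* For $2\le q<m$, consider the indices with $2^q\le\omega_j-\ell<2^{q+1}$. There are at most $2^q$ of them. With $\xi_q=a+\mathrm i(\ell+3\cdot2^{q-1})$,

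$$
\frac1{z-\zeta_j}=\sum_{n=0}^{m-1}\frac{(\zeta_j-\xi_q)^n}{(z-\xi_q)^{n+1}}+\Big(\frac{\zeta_j-\xi_q}{z-\xi_q}\Big)^m\frac1{z-\zeta_j}.
$$

On the rectangle, the last term has modulus at most $3^{-m}2^{-q}$. Dropping it replaces the whole group by one pole of order at most $m$, with error at most $3^{-m}$. Treat the conjugate poles in the same way. The total degree is at most $2m^2$, and the total error is at most $2m3^{-m}\le2\cdot2^{-m}$.

*Far poles.* Discard the terms with $\omega_j\ge\ell+2^m$. Since $2^m\ge2X$, their sum has modulus at most

$$
\sum_{\omega_j\ge2^m}\frac{2X}{\omega_j^2-X^2}\le2X\,2^{-m}.
$$

Let $\psi_0$ be $e^a$ times the resulting rational function. Its degree is at most $\ell/\pi+3+2m^2$, and $|F-\psi_0|\le4Xe^a2^{-m}\le H/2$ on the rectangle. ∎
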